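\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\overline{\mathcal{K}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Kernel Identifiability for Marked Point Processes\\ by a Midpoint Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a self-exciting marked point process, an influence kernel describes how each event changes the rate of later ones. Zhu, Wang, Dong, Cheng and Xie showed that maximizing the expected log-likelihood identifies this kernel, without any stationarity or parametric form. We give a short proof of their theorem. We compare the true kernel and a candidate with their midpoint, so that the integral terms of the log-likelihood cancel, and then keep only the trajectories with two events. The true kernel is thereby the unique global maximizer, and the loss at any other kernel is at least a constant times the squared $L^2$ error. The proof uses no martingale, Taylor expansion or series. It also removes the original upper bound on the intensity, a hypothesis that turns out to exclude every nonzero kernel.
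\end{abstract}

\section{Introduction}

Earthquakes, crimes and infections are recorded as sequences of events, each with a time and a \emph{mark}, such as a location or a magnitude. Self-exciting point processes \citep{hawkes} model such data by letting every past event add a term to the current rate. This term, the influence kernel, is what one usually wants to interpret, so it matters whether the fitting criterion determines it.

\citet{zhu} represent non-stationary kernels by neural networks and fit them by maximum likelihood. Their main theorem (Theorem 3.2 there) says that the true kernel is locally identifiable, being a local optimum of the expected log-likelihood.\footnote{Their statement reads ``minimum''. Their optimization problem and their proof both concern a maximum.} That the truth is \emph{a} maximizer is Gibbs' inequality. The substance is that every other kernel does strictly worse, and they establish this with a lower bound that is quadratic in the kernel error.

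However, their route to this bound is long. They expand the logarithm with a Taylor remainder, remove the linear term as a martingale, and write the quadratic term as a sum over trajectories of every length. They then symmetrize, separate diagonal from off-diagonal pairs of events, and sum the resulting series. The argument also needs a deterministic upper bound on the intensity.

\paragraph{Contribution.} We replace these steps with one identity and one integral.
\begin{itemize}
\item The identity is $(1+u)(1-u)=1-u^2$, applied at each event. It bounds the expected loss in log-likelihood from below by an expected sum of squares.
\item On a trajectory with two events, the last of these squares is the squared relative error of the intensity after a single event. Integrating it gives the theorem, in global and quantitative form.
\item The proof needs neither continuity of the kernels nor an upper bound on the intensity. It therefore covers all bounded non-negative kernels.
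\end{itemize}
The whole argument is Section~\ref{sec:mid} together with Appendices~\ref{pf:lemma} and~\ref{pf:main}. The remaining appendix material only compares hypotheses and constants with the original.

\paragraph{Related work.} The theorem and its quadratic bound are due to \citet{zhu}; see \citet{cheng} for a review of the model class.

Reading a Hawkes kernel from the first events of a trajectory is a known idea. \citet[Theorem 3.5]{davis} identify a parametric model by matching intensities between successive events. The closest work to our second step is that of \citet{ms}, on shift-invariant spatio-temporal kernels. Their Proposition 1 proves identifiability by conditioning on the first event, and their Lemma 4.4 controls the $L^1$ parameter error by the expected intensity error up to the second event. These results compare intensities. We work with the likelihood itself, and so need no separate step relating the two.

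The first step also has classical roots. Concavity of the log-likelihood for linearly parametrized intensities goes back at least to \citet{ogata}, and averaging a candidate density with the true one is a standard device in nonparametric maximum likelihood \citep{vdg}. Here we average kernels and compute the concavity gap exactly. Finally, the comparison with a Poisson process in Appendix~\ref{pf:extra} is implicit in the computation of \citet{zhu}, and a change of measure of this kind is used by \citet{hansen}.

\section{Method}

\subsection{Background: Likelihood of a marked point process}\label{sec:back}

Fix a horizon $T>0$ and a Borel mark space $\M\subset\mathbb R^d$. Let $\X=[0,T)\times\M$, with volume $V=T|\M|\in(0,\infty)$. (Finite volume is also required in \citet{zhu}, for the likelihood to be finite.) Write $t(x)$ for the time of $x\in\X$. A trajectory with $n$ events is a point $\omega$ of
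\[
\Omega_n=\{(x_1,\dots,x_n)\in\X^n:\ t(x_1)<\dots<t(x_n)\}.
\]
Densities on $\Omega=\bigsqcup_{n\ge0}\Omega_n$ refer to Lebesgue measure on each $\Omega_n$, with unit mass on the empty trajectory.

Given a background rate $\mu>0$ and a bounded measurable kernel $k:\X\times\X\to\mathbb R$, the conditional intensity and the log-likelihood of $\omega$ are
\begin{equation}\label{eq:model}
\lambda[k](x)=\mu+\sum_{i:\,t(x_i)<t(x)}k(x_i,x),
\qquad
\ell[k]=\sum_{i=1}^n\log\lambda[k](x_i)-\int_\X\lambda[k](x)\,dx .
\end{equation}
Only the values of $k$ on $\Omega_2$ enter the model. As in \citet{zhu}, we therefore measure kernels by
\[
\|k\|_2^2=\int_{\Omega_2}k(x',x)^2\,dx'\,dx .
\]

We use the standard likelihood formula \citep[Section 7.3]{dvj}, on which the original proof also relies: a non-explosive process with conditional intensity $h\ge0$ has probability density $\prod_i h(x_i)\exp(-\int_\X h)$ on $\Omega$. Take $h=\lambda[k]_+=\max(\lambda[k],0)$ with $|k|\le B$. The event count is dominated by a linear birth process with rates $V(\mu+Bn)$, so it is finite and has finite moments. Hence
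\begin{equation}\label{eq:density}
p_k(\omega)=\prod_{i=1}^n\lambda[k]_+(x_i)\,\exp\Big(-\int_\X\lambda[k]_+(x)\,dx\Big)
\quad\text{satisfies}\quad \int_\Omega p_k=1 .
\end{equation}
On trajectories where $\lambda[k]$ is everywhere positive, $p_k=e^{\ell[k]}$.

\subsection{Midpoint representation of the likelihood gap}\label{sec:mid}

Let $k^*$ and $k$ be kernels whose intensities are positive on a given trajectory. Define their midpoint and the relative error at the $i$-th event by
\[
\bar k=\frac{k+k^*}{2},
\qquad
u_i=\frac{\lambda[k](x_i)-\lambda[k^*](x_i)}{\lambda[k](x_i)+\lambda[k^*](x_i)}\in(-1,1).
\]
The intensity is affine in the kernel, so $\lambda[k]+\lambda[k^*]=2\lambda[\bar k]$. Thus the integrals in $\ell[k]+\ell[k^*]-2\ell[\bar k]$ cancel. At the event $x_i$, the intensities $\lambda[k]$ and $\lambda[k^*]$ equal $(1+u_i)\lambda[\bar k]$ and $(1-u_i)\lambda[\bar k]$, so what remains is $\sum_i\log(1-u_i^2)$. Rearranging,
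\begin{equation}\label{eq:mid}
\ell[k^*]-\ell[k]=2\big(\ell[k^*]-\ell[\bar k]\big)-\sum_{i=1}^n\log(1-u_i^2).
\end{equation}

\section{Theoretical guarantees of MLE}

From now on the data have conditional intensity $\lambda[k^*]$, and $\E$ and ``almost surely'' refer to their law. The maximum likelihood estimate (MLE) maximizes the average of $\ell[k]$ over independent trajectories. This average has expectation $\E\,\ell[k]$, so it suffices to consider one trajectory.

\begin{assumption}\label{as}
(H1) $\K$ is a family of measurable kernels with $|k|\le B$ for all $k\in\K$, and $k^*\in\K$.
(H2) There is $c_1>0$ such that, for each $k\in\K$, almost surely $\lambda[k](x)\ge c_1$ for all $x\in\X$.
\end{assumption}

Assumption 3.1 of \citet{zhu} consists of these two conditions, continuity of the kernels, and the existence of a constant $c_2$ such that
\begin{equation}\label{eq:U}
\text{for each $k\in\K$, almost surely } \lambda[k](x)\le c_2\text{ for all }x\in\X. \tag{U}
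\end{equation}
Under Assumption~\ref{as} we have $c_1\le\lambda[k]\le\mu+Bn$ almost surely. Thus $|\ell[k]|$ is at most a constant times $(1+n)^2$, and the gap
\[
G(k)=\E\,\ell[k^*]-\E\,\ell[k]
\]
is finite. Identity \eqref{eq:mid} gives the following bound on it.

\begin{lemma}[The likelihood gap dominates the squared relative errors]\label{lem}
Under Assumption~\ref{as}, every $k\in\K$ satisfies
\[
G(k)\ge\E\sum_{i=1}^n u_i^2 .
\]
\end{lemma}

The quantity under the expectation is non-negative, so we may discard any trajectories we like. On a long trajectory, the kernel errors from different past events can cancel inside $u_i$. On a trajectory $(x',x)$ with two events they cannot, because the numerator of $u_2$ is exactly $k(x',x)-k^*(x',x)$. Keeping only these trajectories yields the theorem.

\begin{theorem}[Global kernel identifiability]\label{thm}
Under Assumption~\ref{as}, every $k\in\K$ satisfies
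\begin{equation}\label{eq:main}
\E\,\ell[k^*]-\E\,\ell[k]\ \ge\ \frac{\mu c_1\,e^{-(\mu+2B)V}}{4(\mu+B)^2}\,\|k-k^*\|_2^2 .
\end{equation}
In particular, $k^*$ maximizes the expected log-likelihood over $\K$, and every maximizer equals $k^*$ almost everywhere on $\Omega_2$.
\end{theorem}

\begin{remark}[Relation to the original theorem]
The hypotheses are weaker than those of \citet[Theorem 3.2]{zhu}, and a global maximizer is a local one, so their theorem follows in full. No convexity of $\K$ is assumed, so finite-rank families are allowed. If the kernels are continuous and every nonempty relatively open subset of $\M$ has positive measure, then a maximizer equals $k^*$ at every point of $\Omega_2$.
\end{remark}

\begin{remark}[Neural network kernels]
Every uniformly bounded family of non-negative measurable kernels containing $k^*$ satisfies Assumption~\ref{as} with $c_1=\mu$. This includes exponential Hawkes kernels. It also includes the kernels $\sum_r\nu_r\psi_r(x')\phi_r(x)$ of \citet{zhu}, whose features are scaled sigmoid outputs, when the weights $\nu_r\ge0$ have bounded sum. Apart from the zero kernel, none of these examples satisfies \eqref{eq:U}; see Appendix~\ref{app:U}.
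\end{remark}

\section{Discussions}

We have derived kernel identifiability from two features of the model: the intensity is affine in the kernel, and two-event trajectories have density bounded below. The constant in \eqref{eq:main}, like the original one, decays exponentially in the volume of the observation window. It shows that the expected log-likelihood is curved at the truth, but it is not meant as a sharp measure of the information in long sequences. The appendix results of \citet{zhu} on misspecification and asymptotic normality are separate statements, which we have not addressed.

\appendix

\section{MLE guarantee under bounded intensity}\label{app:U}

Theorem~\ref{thm} does not depend on this section. We record two facts about the hypothesis \eqref{eq:U} that we dropped. First, if it is imposed, identity \eqref{eq:mid} also gives the exact constant in the auxiliary bound of \citet[Lemma E.1]{zhu}.

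\begin{proposition}[The original constant]\label{prop:const}
Under Assumption~\ref{as} and \eqref{eq:U}, every $k\in\K$ satisfies
\[
G(k)\ge C_0\|k-k^*\|_2^2,\qquad C_0=\frac{c_1^2}{2c_2^2}\,e^{-(c_2-c_1)V}.
\]
\end{proposition}

Second, \eqref{eq:U} is far more restrictive than it appears, because arbitrarily many events can fall in a small region.

\begin{proposition}[Bounded intensity forces the zero kernel]\label{prop:zero}
Under Assumption~\ref{as}, every continuous $k\in\K$ is non-negative almost everywhere on $\Omega_2$. If \eqref{eq:U} also holds, then $k=0$ almost everywhere on $\Omega_2$.
\end{proposition}

Read literally, the original assumption therefore admits only the Poisson process of rate $\mu$. None of our other proofs uses this degeneracy. It is the reason for proving Theorem~\ref{thm} without \eqref{eq:U}.

\section{Proofs}

Throughout, $\delta k=k-k^*$.

\subsection{Proof of Lemma~\ref{lem}}\label{pf:lemma}

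\begin{proof}
By (H2), almost surely $\lambda[k]$, $\lambda[k^*]$ and their average $\lambda[\bar k]$ are everywhere positive. So \eqref{eq:mid} holds, and $r=e^{\ell[\bar k]-\ell[k^*]}$ equals $p_{\bar k}/p_{k^*}$. The data have density $p_{k^*}$, so $\E\,r\le\int_\Omega p_{\bar k}=1$. Applying $-\log z\ge1-z$ to each term of \eqref{eq:mid} gives
\[
\ell[k^*]-\ell[k]=-2\log r-\sum_i\log(1-u_i^2)\ \ge\ 2(1-r)+\sum_iu_i^2 .
\]
Now take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{pf:main}

\begin{proof}
By \eqref{eq:density}, every one-event trajectory $(x')$ has positive density, since its intensity at $x'$ is $\mu$. Applying (H2) to these trajectories gives $\mu+k^*(x',x)\ge c_1$ for almost every $(x',x)\in\Omega_2$. On a two-event trajectory the intensity never exceeds $\mu+2B$, so \eqref{eq:density} yields
\[
p_{k^*}(x',x)\ge\mu c_1e^{-(\mu+2B)V}\qquad\text{almost everywhere on }\Omega_2 .
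\]
In Lemma~\ref{lem}, keep only the trajectories in $\Omega_2$ and the term $i=2$:
\[
G(k)\ge\int_{\Omega_2}\left(\frac{\delta k(x',x)}{2\mu+k(x',x)+k^*(x',x)}\right)^{2}p_{k^*}(x',x)\,dx'\,dx
\ge\frac{\mu c_1e^{-(\mu+2B)V}}{4(\mu+B)^2}\,\|\delta k\|_2^2 .\qedhere
\]
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:const} and~\ref{prop:zero}}\label{pf:extra}

Both proofs use that $p_{k^*}>0$ almost everywhere on $\Omega$, so that ``almost surely'' and ``almost everywhere'' agree. This holds on $\Omega_0$. If it holds on $\Omega_n$, then the bound in (H2) applies to almost every trajectory in $\Omega_n$. Appending a later event to such a trajectory leaves the first $n$ factors of the product in \eqref{eq:density} unchanged and adds a factor of at least $c_1$. So it holds on $\Omega_{n+1}$.

\begin{proof}[Proof of Proposition~\ref{prop:const}]
Let $q=c_1^ne^{-c_1V}$ be the density of the Poisson process of rate $c_1$ on $\X$. We use two standard formulas \citep[Chapter 4]{lp}. For measurable $F\ge0$ and bounded measurable $f$,
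\[
\E_q\sum_iF(x_i,\omega)=c_1\int_\X\E_qF(x,\omega\cup\{x\})\,dx,
\qquad
\operatorname{Var}_q\sum_if(x_i)=c_1\int_\X f^2 .
\]
Put $\delta\lambda(x)=\sum_{t(x_i)<t(x)}\delta k(x_i,x)$, which is unchanged by adding an event at $x$. Then
\[
\E_q\sum_i\delta\lambda(x_i)^2=c_1\int_\X\E_q\big[\delta\lambda(x)^2\big]\,dx
\ge c_1\int_\X\operatorname{Var}_q\delta\lambda(x)\,dx=c_1^2\|\delta k\|_2^2 .
\]
By (H2) and \eqref{eq:U}, almost everywhere $p_{k^*}\ge e^{-(c_2-c_1)V}q$ and $u_i^2\ge\delta\lambda(x_i)^2/(4c_2^2)$. Taking expectations in \eqref{eq:mid} therefore gives
\[
G(k)\ge2G(\bar k)+\E\sum_iu_i^2\ge2G(\bar k)+\tfrac12C_0\|\delta k\|_2^2 .
\]
The hypotheses pass to the convex hull of $\K$, so this applies to each $k_j=k^*+2^{-j}\delta k$. After $J$ steps,
\[
G(k)\ge2^JG(k_J)+(1-2^{-J})\,C_0\|\delta k\|_2^2 .
\]
Since $G(k_J)\ge0$ by Lemma~\ref{lem}, letting $J\to\infty$ proves the claim.
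\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
For almost every $x'\in\X$, all neighborhoods of $x'$ in $\X$ have positive measure. Take such an $x'$ and a later point $x$ with $a=k(x',x)\ne0$. By continuity, $x'$ has a neighborhood $W$, lying before time $t(x)$, on which $k(\cdot,x)/a\ge1/2$. For every $n$, the trajectories with exactly $n$ events, all in $W$, have measure $|W|^n/n!>0$, and hence positive probability. On them,
\[
\frac{\lambda[k](x)-\mu}{a}\ge\frac n2 .
\]
For large $n$, this contradicts (H2) if $a<0$, and contradicts \eqref{eq:U} if $a>0$.
\end{proof}

\end{document}
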